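# On Correcting Kernel Approximation: Optimal Pointwise Bounds at the Cost of the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mohri and Talwalkar (2010) bounded the pointwise distance between the kernel ridge regression hypothesis on $m$ points and the hypothesis trained on a Nyström approximation with $n$ columns. Their bound decays as $1/\sqrt n$. Later matrix bounds improve this to about $1/n$, and no choice of columns does better. We show that a randomized correction, with the same order of cost as the Nyström method, reduces the error to $O(1/(n\sqrt m))$ once $n$ exceeds a threshold logarithmic in $m$. The correction applies to arbitrary approximations of the kernel matrix and, up to logarithmic factors, to smooth convex losses. For ridge regression we prove a lower bound for all algorithms that read $mn$ kernel entries. It matches our upper bound up to an absolute constant, jointly in $m$, $n$, the ridge parameter and the spectral tail of the kernel matrix.

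## 1 Introduction

Training a kernel method on $m$ points involves a matrix $\mathbf K$ with $m^2$ entries, and for large samples only a small part of it can be computed. A common remedy is the Nyström method (Williams and Seeger, 2000; Drineas and Mahoney, 2005). It builds a rank-$k$ approximation from $n$ columns, that is, from $mn$ kernel evaluations. How close to the exact hypothesis can one come with this budget?

Cortes *et al.* (2010) compared the exact kernel ridge regression (KRR) hypothesis $h$ with the hypothesis $h'$ trained on the Nyström matrix. Suppose that $K(x,x)\le\kappa$, that labels are bounded by $M$, and that the ridge parameter is $\lambda=m\lambda_0$. Let $\mathbf K_k$ be a best rank-$k$ approximation of $\mathbf K$. Their Theorem 2 gives, with probability at least $1-\delta$ and for all $x$,

$$|h'(x)-h(x)|\le \frac{\kappa M}{\lambda_0^2m}\Big[\|\mathbf K-\mathbf K_k\|_2+\frac{\kappa m}{\sqrt n}\Big(2+\log\frac1\delta\Big)\Big].\tag{1}$$

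Much subsequent work concerns statistical risk under a model for the labels (Bach, 2013; El Alaoui and Mahoney, 2015; Rudi *et al.*, 2015). Distances between exact and approximate solutions were bounded through the residual of the approximation by Lacotte *et al.* (2019) and Wild *et al.* (2021). The residual itself is also better understood (Jin *et al.*, 2013; Musco and Musco, 2017). If $\operatorname{tr}(\mathbf K-\mathbf K_k)\le\tau m$ and $n\gtrsim k\log k$, ridge leverage score sampling gives spectral error $\tilde O(\tau m/n)$. The strongest pointwise guarantee we know how to extract from this literature is

$$\sup_x|h'(x)-h(x)|=\tilde O\Big(\frac{M\sqrt\kappa\,\tau}{\lambda_0^{3/2}\,n}\Big).\tag{2}$$

On the negative side, Cesa-Bianchi *et al.* (2015) proved query lower bounds for the objective value. Fernández *et al.* (2019) showed that the Nyström method is optimal, up to logarithms, for approximating the *dual coefficients* in Euclidean norm, which is the quantity used to prove (1). They noted that this error does not directly measure prediction.

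We show that the *hypothesis* can be approximated far more accurately. With $O(mn)$ kernel evaluations, the optimal error is

$$\Theta\Big(\frac{M\sqrt\kappa\,\tau}{\lambda_0^{3/2}\,n}\sqrt{\frac dm}\Big),\qquad d=\min\Big\{k+\frac\tau{\lambda_0},\ \frac\kappa{\lambda_0}\Big\},\tag{3}$$

throughout the range $(k+\tau/\lambda_0)\log m\lesssim n\lesssim m$. This improves on (2) by the factor $\sqrt{m/d}$. With no spectral assumption, uniform column sampling suffices. The term $\kappa^2M/(\lambda_0^2\sqrt n)$ in (1) then becomes $\kappa^2M/(\lambda_0^2n\sqrt m)$, with the same order of running time. Up to logarithms, this last bound also holds for logistic regression and squared-hinge SVMs. Our guarantees concern a corrected hypothesis, and we prove that some correction is necessary.

The correction estimates each row of the residual from its own random entries. Errors in different coefficients are then conditionally independent, and they largely cancel in the hypothesis. Several ingredients come from earlier work:

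- Treating a main part exactly and the remainder by Monte Carlo is classical for integral equations (Heinrich and Mathé, 1993) and underlies Hutch++ (Meyer *et al.*, 2021).
- Sampled kernel entries appear in Achlioptas *et al.* (2001), stochastic functional gradients in Dai *et al.* (2014), and our inner product estimator in Clarkson *et al.* (2012).
- Nonquadratic losses are handled by randomized multilevel estimation (Heinrich, 1998; Rhee and Glynn, 2015; Hu *et al.*, 2021).

Section 2 analyzes the correction for a given kernel approximation. Section 3 applies it to the Nyström method, and Section 4 proves the lower bounds.

## 2 Stability Analysis of Corrected Hypotheses

As in Cortes *et al.* (2010), the sample $(x_i,y_i)_{i\le m}$ is fixed and arbitrary, and the true kernel is used at test time. We assume that $m\ge3$, that $K(x,x)\le\kappa$ on the input space $X$, and that $\lambda=m\lambda_0$ with $\kappa/m\le\lambda_0\le\kappa$. The letters $C,c$ denote positive absolute constants.

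The exact hypothesis $h$ minimizes

$$\sum_{i=1}^m\ell_i(f(x_i))+\frac\lambda2\|f\|_H^2$$

over the reproducing kernel Hilbert space $H$. Each $\ell_i$ is convex and nonnegative, has a 1-Lipschitz derivative, and satisfies $\ell_i(0)\le M^2/2$. KRR is the case $\ell_i(u)=(u-y_i)^2/2$ with $|y_i|\le M$. The logistic, Huber and squared hinge losses are further examples.

For $\mathbf v\in\mathbb R^m$, write $h_{\mathbf v}=\sum_iv_iK(x_i,\cdot)$ and $\|\mathbf v\|_{\mathbf K}^2=\mathbf v^\top\mathbf K\mathbf v$. Optimality gives $h=h_{\boldsymbol\alpha}$ with $\lambda\alpha_i=-\ell_i'((\mathbf K\boldsymbol\alpha)_i)$. By the reproducing property,

$$\|h_{\mathbf v}-h\|_\infty:=\sup_{x\in X}|h_{\mathbf v}(x)-h(x)|\le\sqrt\kappa\,\|\mathbf v-\boldsymbol\alpha\|_{\mathbf K}.\tag{4}$$

Smoothness and nonnegativity imply $(\ell_i')^2\le2\ell_i$. Comparing the objective at $h$ and at $0$ therefore gives

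$$\|\boldsymbol\alpha\|_{\mathbf K}^2+\lambda\|\boldsymbol\alpha\|^2\le M^2/\lambda_0.\tag{5}$$

Let $\mathbf K'$ be an approximation of $\mathbf K$. Let $\mathbf R=\mathbf K-\mathbf K'$, with $i$th row $\mathbf R_i$. A *row sample* for $(i,\mathbf v)$ draws $j$ with probability $v_j^2/\|\mathbf v\|^2$ and returns $Z=R_{ij}\|\mathbf v\|^2/v_j$. If $\mathbf v=0$, it returns $0$. It costs one kernel evaluation, and

$$\mathbb EZ=(\mathbf R\mathbf v)_i,\qquad \mathbb EZ^2\le\|\mathbf R_i\|^2\|\mathbf v\|^2.\tag{6}$$

### 2.1 Smooth convex losses

Here $\mathbf K'$ is any real $m\times m$ matrix. Set $L=1$ for KRR and $L=\lceil\log_2m\rceil$ for other losses.

**Lemma 1.** *Given $\mathbf v$ and $\mathbf K'\mathbf v$, one can generate a random vector $\mathbf g(\mathbf v)$ with independent coordinates, using at most $3Lm$ kernel evaluations in expectation, such that*

$$\mathbb E\,g_i=\ell_i'((\mathbf K\mathbf v)_i),\qquad\sum_i\operatorname{Var}g_i\le4L\|\mathbf R\|_F^2\|\mathbf v\|^2.$$

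*Proof.* Treat the rows independently. Fix $i$ and put $\nu=\|\mathbf R_i\|^2\|\mathbf v\|^2$. For $0\le l<L$, let $U_l$ be $(\mathbf K'\mathbf v)_i$ plus the mean of $2^l$ row samples. For KRR, take $g_i=U_0-y_i$ and use (6).

For other losses, let $U_L=(\mathbf K\mathbf v)_i$, which costs $m\le2^L$ evaluations. Every $U_l$ has mean $(\mathbf K\mathbf v)_i$ and variance at most $2^{-l}\nu$. With independent Bernoulli variables $b_l$ of mean $2^{-l}$, set

$$g_i=\ell_i'(U_0)+\sum_{l=1}^L2^lb_l\big(\ell_i'(U_l)-\ell_i'(U_{l-1})\big).$$

Each occurrence of a $U_l$ is an independent copy, and a summand is computed only if $b_l=1$. The expectations telescope to $\ell_i'(U_L)$. The first term has variance at most $\nu$. The $l$th summand has second moment at most $2^l\,\mathbb E(U_l-U_{l-1})^2\le3\nu$. Hence $\operatorname{Var}g_i\le4L\nu$. The expected cost per row is at most $1+3L/2$. □

Given $\theta>0$ and an integer $T\ge1$, start from $\mathbf v_0=0$ and iterate, with fresh randomness at each step,

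$$\mathbf v_{t+1}=(1-\theta_t)\mathbf v_t-\frac{\theta_t}\lambda\,\mathbf g(\mathbf v_t),\qquad\frac1{\theta_t}=\frac1\theta+\max\{0,t-T+1\}.\tag{7}$$

The output is $\hat h=h_{\mathbf v_{2T}}$. The expected number of kernel evaluations is at most $6LTm$.

**Proposition 1.** *If $\theta\le\lambda_0/(3\kappa)$ and $32L\theta\|\mathbf R\|_F^2\le\lambda^2$, then*

$$\big(\mathbb E\|\hat h-h\|_\infty^2\big)^{1/2}\le4\sqrt{\frac L{mT}}\;\frac{\kappa M}{\lambda_0^2m}\|\mathbf K-\mathbf K'\|_F+M\sqrt{\frac\kappa{\lambda_0}}\,e^{-\theta T}.$$

*Proof.* Put $\mathbf w_t=\mathbf v_t-\boldsymbol\alpha$ and $V=4L\|\mathbf R\|_F^2$. Condition on $\mathbf v_t$ and let $\Delta_i=\ell_i'((\mathbf K\mathbf v_t)_i)-\ell_i'((\mathbf K\boldsymbol\alpha)_i)$. The conditional mean of $\mathbf w_{t+1}$ is

$$\bar{\mathbf w}=(1-\theta_t)\mathbf w_t-(\theta_t/\lambda)\boldsymbol\Delta.$$

Since each $\ell_i'$ is nondecreasing and 1-Lipschitz, $\boldsymbol\Delta^\top\mathbf K\mathbf w_t\ge\|\boldsymbol\Delta\|^2$. Also $\|\mathbf K\|_2\le\kappa m$ and $2(1-\theta_t)-\theta_t\kappa/\lambda_0\ge1$. Expanding the square gives the first inequality below, and convexity gives the second:

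$$\begin{aligned}\|\bar{\mathbf w}\|_{\mathbf K}^2&\le(1-\theta_t)^2\|\mathbf w_t\|_{\mathbf K}^2-(\theta_t/\lambda)\|\boldsymbol\Delta\|^2,\\ \lambda\|\bar{\mathbf w}\|^2&\le(1-\theta_t)\lambda\|\mathbf w_t\|^2+(\theta_t/\lambda)\|\boldsymbol\Delta\|^2.\end{aligned}\tag{8}$$

We first bound the coefficients, using a potential similar to that of Shalev-Shwartz (2016). Let $\Psi(\mathbf w)=\|\mathbf w\|_{\mathbf K}^2+\lambda\|\mathbf w\|^2$. By (8), $\Psi(\bar{\mathbf w})\le(1-\theta_t)\Psi(\mathbf w_t)$. The coordinates of $\mathbf g$ are independent and $\kappa\le\lambda$, so the noise adds to the conditional mean of $\Psi(\mathbf w_{t+1})$ the amount

$$\frac{\theta_t^2}{\lambda^2}\sum_i(K_{ii}+\lambda)\operatorname{Var}g_i\le\frac{2\theta_t^2V}\lambda\|\mathbf v_t\|^2\le\frac{\theta_t}2\Big(\frac{M^2}{\lambda_0}+\Psi(\mathbf w_t)\Big).$$

The last step uses $\|\mathbf v_t\|^2\le2\|\boldsymbol\alpha\|^2+2\|\mathbf w_t\|^2$, inequality (5), and $8\theta_tV\le\lambda^2$. Since $\Psi(\mathbf w_0)\le M^2/\lambda_0$, induction gives $\mathbb E\Psi(\mathbf w_t)\le M^2/\lambda_0$ for all $t$. Thus $\mathbb E\|\mathbf v_t\|^2\le4mM^2/\lambda^2$.

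In the seminorm $\|\cdot\|_{\mathbf K}$ alone, the variances are weighted only by $K_{ii}\le\kappa$. So $E_t=\mathbb E\|\mathbf w_t\|_{\mathbf K}^2$ satisfies

$$E_{t+1}\le(1-\theta_t)^2E_t+\theta_t^2S,\qquad S=4\kappa VmM^2/\lambda^4.$$

The first $T$ steps give $E_T\le e^{-2\theta T}E_0+\theta S$. For $t\ge T$ the recursion reads $\theta_t^{-2}E_{t+1}\le\theta_{t-1}^{-2}E_t+S$. Summing,

$$(\theta^{-1}+T)^2E_{2T}\le\theta^{-2}e^{-2\theta T}E_0+(\theta^{-1}+T)S.$$

Hence $E_{2T}\le e^{-2\theta T}M^2/\lambda_0+S/T$, and (4) finishes the proof. □

This changes how much approximation can be tolerated. Fix $\kappa$, $M$ and $\lambda_0$. To reach error $O(1/\sqrt m)$, the stability bound of Cortes *et al.* (2010) requires $\|\mathbf R\|_2=O(\sqrt m)$. Proposition 1 requires only $\|\mathbf R\|_F=O(m)$ and polylogarithmically many evaluations per row.

### 2.2 Kernel ridge regression

For KRR we can replace a factor $\sqrt{\kappa/\lambda_0}$ by the square root of an effective dimension. To do so, we also use $\mathbf K'$ as a preconditioner, as is done in exact solvers (Frangella *et al.*, 2023). Assume $\mathbf K\ne0$ and $0\preceq\mathbf K'\preceq\mathbf K$, and define

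$$\mathbf B=(\mathbf K'+\lambda\mathbf I)^{-1},\qquad\omega_i=[\mathbf K'\mathbf B]_{ii}+R_{ii}/\lambda,\qquad d'=\sum_i\omega_i.$$

Fix $b\in[1,m]$ and $T=\lceil\log m\rceil$. Start from the uncorrected solution $\mathbf v_0=\mathbf B\mathbf y$ and set

$$\mathbf v_t=\mathbf B(\mathbf y-\boldsymbol\zeta_t),\qquad1\le t\le T.\tag{9}$$

The $i$th coordinate of $\boldsymbol\zeta_t$ is the mean of $\lceil d'+2^{t-T}bm\,\omega_i/d'\rceil$ fresh, independent row samples for $(i,\mathbf v_{t-1})$. In total there are at most $Tm(d'+1)+2bm$ row samples.

**Proposition 2.** *If $\|\mathbf R\|_2\le\lambda/4$, then $\hat h=h_{\mathbf v_T}$ satisfies*

$$\big(\mathbb E\|\hat h-h\|_\infty^2\big)^{1/2}\le\frac{4M\sqrt{\kappa d'}}{\lambda^{3/2}\sqrt b}\,\|\mathbf K-\mathbf K'\|_F.$$

*Proof.* We first show that

$$\|\mathbf B\mathbf K\mathbf B\|_2\le\frac1{2\lambda},\qquad[\mathbf B\mathbf K\mathbf B]_{ii}\le\frac{2\omega_i}\lambda.\tag{10}$$

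The first bound holds because $\mathbf B\mathbf K'\mathbf B$ and $\mathbf B\mathbf R\mathbf B$ both have norm at most $1/(4\lambda)$. For the second, note that $\mathbf B\mathbf K'\mathbf B\preceq\mathbf K'\mathbf B/\lambda$. Moreover $\lambda\mathbf B\mathbf e_i=\mathbf e_i-\mathbf K'\mathbf B\mathbf e_i$ and $\|\mathbf K'\mathbf B\mathbf e_i\|^2\le[\mathbf K'\mathbf B]_{ii}$. Therefore

$$\lambda^2[\mathbf B\mathbf R\mathbf B]_{ii}\le2R_{ii}+(\lambda/2)[\mathbf K'\mathbf B]_{ii},$$

and adding the two contributions proves (10).

Let $Y=\sqrt mM/\lambda$, which bounds $\|\mathbf B\mathbf y\|$ and $\|\boldsymbol\alpha\|$. Every row receives at least $d'$ samples, and $\|\mathbf R\|_F^2\le\|\mathbf R\|_2\operatorname{tr}\mathbf R\le\lambda^2d'/4$. By (6),

$$\mathbb E\big[\|\mathbf v_t\|^2\mid\mathbf v_{t-1}\big]\le\big(Y+\tfrac14\|\mathbf v_{t-1}\|\big)^2+\tfrac14\|\mathbf v_{t-1}\|^2\le2Y^2+\tfrac38\|\mathbf v_{t-1}\|^2.$$

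Thus $\mathbb E\|\mathbf v_t\|^2\le4Y^2$ for all $t$.

Since $\boldsymbol\alpha=\mathbf B(\mathbf y-\mathbf R\boldsymbol\alpha)$, the error $\mathbf w_t=\mathbf v_t-\boldsymbol\alpha$ obeys

$$\mathbf w_0=\mathbf B\mathbf R\boldsymbol\alpha,\qquad\mathbf w_t=-\mathbf B\mathbf R\mathbf w_{t-1}-\mathbf B(\boldsymbol\zeta_t-\mathbf R\mathbf v_{t-1}).$$

By (10) and $\mathbf R^2\preceq(\lambda/4)\mathbf K$, we have $\|\mathbf B\mathbf R\mathbf w\|_{\mathbf K}^2\le\|\mathbf w\|_{\mathbf K}^2/8$ for all $\mathbf w$. The vector $\boldsymbol\zeta_t-\mathbf R\mathbf v_{t-1}$ is conditionally centered with independent coordinates, so it contributes $\sum_i[\mathbf B\mathbf K\mathbf B]_{ii}\operatorname{Var}(\zeta_{t,i}\mid\mathbf v_{t-1})$.

Put $E_t=\mathbb E\|\mathbf w_t\|_{\mathbf K}^2$ and $S=d'Y^2\|\mathbf R\|_F^2/(\lambda bm)$. Then (6) and (10) yield

$$E_t\le\tfrac18E_{t-1}+8\cdot2^{T-t}S,\qquad E_0\le\operatorname{tr}(\mathbf B\mathbf K\mathbf B)\,\|\mathbf R\boldsymbol\alpha\|^2\le2bmS.$$

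As $8^T\ge m^2\ge bm$, it follows that $E_T\le2S+8S\sum_{j\ge0}4^{-j}\le13S$. Now apply (4). □

For the uncorrected hypothesis $h'=h_{\mathbf v_0}$, the first part of (10) gives $\|h'-h\|_\infty\le M\sqrt\kappa\,\|\mathbf R\|_2/(\lambda_0^{3/2}m)$. This is how (2) follows from known spectral bounds.

Both propositions can be boosted to high probability. Suppose one run has uniform error at most $\epsilon$ with probability at least $3/4$. Take an odd number, at least $8\log(1/\delta)$, of independent runs. By Hoeffding's inequality, more than half succeed with probability at least $1-\delta$, and then their *pointwise median* has uniform error at most $\epsilon$. Evaluating the median at $x$ needs only the $m$ kernel values $K(x,x_i)$.

## 3 Application to the Nyström Method

We now choose $\mathbf K'$. Throughout, $0<\delta\le1/2$ and $\Lambda=\log(2/\delta)$.

### 3.1 Nyström approximation

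Let $\mathbf A\succeq0$ be an $m\times m$ matrix, and let $p$ be a probability vector with $A_{ii}\le\rho p_i$. Draw $n$ indices independently from $p$. Let $\mathbf C$ contain the corresponding columns of $\mathbf A$, and let $\mathbf W$ be the corresponding $n\times n$ submatrix. The rank-$k$ Nyström approximation is $\widetilde{\mathbf A}=\mathbf C\mathbf W_k^+\mathbf C^\top$. The following bounds use standard arguments.

**Theorem 1.** *Suppose that $p$ is uniform or that $k=n$. Then $0\preceq\widetilde{\mathbf A}\preceq\mathbf A$ and, with probability at least $1-\delta$,*

$$\|\mathbf A-\widetilde{\mathbf A}\|_F\le\|\mathbf A-\mathbf A_k\|_F+\frac{2\rho}{\sqrt n}\Big(1+\sqrt{\log(1/\delta)}\Big).$$

*If $k=n$, then for every $\mu>0$,*

$$\Pr\big[\|\mathbf A-\widetilde{\mathbf A}\|_2>\mu\big]\le m\exp\Big(-\frac n{8(1+\rho/\mu)}\Big).$$

*Proof.* For the $t$th sampled index $i$, let $\mathbf z_t=\mathbf A^{1/2}\mathbf e_i/\sqrt{p_i}$. Then $\|\mathbf z_t\|^2\le\rho$, and $\widehat{\mathbf A}=\frac1n\sum_t\mathbf z_t\mathbf z_t^\top$ has mean $\mathbf A$. A singular value decomposition of the sampled columns of $\mathbf A^{1/2}$ shows that $\mathbf A-\widetilde{\mathbf A}=\mathbf A^{1/2}\mathbf Q\mathbf A^{1/2}$. Here $\mathbf I-\mathbf Q$ projects onto the leading $\min\{k,\operatorname{rank}\widehat{\mathbf A}\}$ eigenvectors of $\widehat{\mathbf A}$. The residual thus has the same eigenvalues as $\mathbf Q\mathbf A\mathbf Q$, and

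$$\|\mathbf Q\mathbf A\mathbf Q\|_F\le\|\widehat{\mathbf A}-\widehat{\mathbf A}_k\|_F+\|\mathbf A-\widehat{\mathbf A}\|_F\le\|\mathbf A-\mathbf A_k\|_F+2\|\mathbf A-\widehat{\mathbf A}\|_F.$$

The variable $\|\mathbf A-\widehat{\mathbf A}\|_F$ has mean at most $\rho/\sqrt n$. It changes by at most $\sqrt2\rho/n$ when one index changes. McDiarmid's inequality gives the first bound.

For the second we use the matrix Chernoff bound (Tropp, 2012): the average of $n$ independent positive semidefinite $m\times m$ matrices, each with mean $\mathbf I$ and norm at most $D$, dominates $\mathbf I/2$ except with probability at most $me^{-n/(8D)}$. Apply it to

$$(\mathbf A+\mu\mathbf I)^{-1/2}(\mathbf z_t\mathbf z_t^\top+\mu\mathbf I)(\mathbf A+\mu\mathbf I)^{-1/2},$$

with $D=1+\rho/\mu$. It gives $\mathbf A\preceq2\widehat{\mathbf A}+\mu\mathbf I$. For $k=n$ we have $\mathbf Q\widehat{\mathbf A}\mathbf Q=0$, so $\mathbf Q\mathbf A\mathbf Q\preceq\mu\mathbf I$. □

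We will also use the elementary inequalities

$$\|\mathbf A-\mathbf A_k\|_F^2\le\|\mathbf A-\mathbf A_k\|_2\operatorname{tr}\mathbf A\le(\operatorname{tr}\mathbf A)^2/k.\tag{11}$$

### 3.2 Corrected Nyström learning

Our first main result starts from the same approximation as (1).

**Theorem 2.** *Let $\widetilde{\mathbf K}$ be the rank-$k$ Nyström approximation from $n\ge k$ uniformly sampled columns. Suppose that*

$$\|\mathbf K-\mathbf K_k\|_2\le\lambda,\qquad CL^2\Lambda\,\frac\kappa{\lambda_0}\log m\le n\le m.$$

*With $O(mn)$ kernel evaluations and $O(n^3+mnk)$ arithmetic operations in total, one can compute $\hat h$ such that, with probability at least $1-\delta$, for all $x\in X$,*

$$|\hat h(x)-h(x)|\le CL\sqrt{\frac\Lambda{mn}}\cdot\frac{\kappa M}{\lambda_0^2m}\Big[\|\mathbf K-\mathbf K_k\|_F+\frac{\kappa m}{\sqrt n}\sqrt\Lambda\Big].\tag{12}$$

*For $k=n$, the spectral condition holds automatically and*

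$$\|\hat h-h\|_\infty\le CL\,\frac{\kappa^2M\log(2/\delta)}{\lambda_0^2\,n\sqrt m}.\tag{13}$$

*Here $L=1$ for KRR and $L=\lceil\log_2m\rceil$ for the other losses of Section 2.*

*Proof.* Take $\mathbf K'=\widetilde{\mathbf K}$. By Theorem 1 with $\rho=\kappa m$, with probability at least $1-\delta/2$,

$$\|\mathbf R\|_F\le\|\mathbf K-\mathbf K_k\|_F+4\kappa m\sqrt{\Lambda/n}.$$

Condition on this event. By (11) and the hypotheses, $\|\mathbf R\|_F\le5\lambda\sqrt{\kappa/\lambda_0}$.

Run (7) with $T=\lceil n/(L\Lambda)\rceil$ and $\theta=2(\log m)/T$. Then $\theta\le2\lambda_0/(CL\kappa)$, so Proposition 1 applies when $C$ is large. Its first term is bounded by the right side of (12). So is its second term, $M\sqrt{\kappa/\lambda_0}\,m^{-2}$, because $n\le m$ and $\lambda_0\le\kappa$.

Stop a run and return $0$ if it would exceed $48LTm$ evaluations. By two applications of Markov's inequality, with probability at least $3/4$ the run finishes with error at most $\sqrt8$ times the bound of Proposition 1. The median of $O(\Lambda)$ runs reduces the failure probability to $\delta/2$ and uses $O(mn)$ evaluations. This proves (12), and (13) follows from (11).

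For the running time, a factorization $\widetilde{\mathbf K}=\mathbf F\mathbf F^\top$ with $k$ columns costs $O(n^3+mnk)$. There are $O(n)$ iterations over all runs. Each needs one product with $\widetilde{\mathbf K}$, at cost $O(mk)$, and one alias table for sampling, at cost $O(m)$. Each entry of $\mathbf R$ costs $O(k)$ further operations. □

For KRR and fixed $\delta$, (12) improves both terms of (1), up to constants. The sampling term is divided by $\sqrt{mn}$. The truncation term is divided by at least $\sqrt n$, since $\|\cdot\|_F\le\sqrt m\|\cdot\|_2$. The spectral condition loses nothing: when it fails, the right side of (1) exceeds $\kappa M/\lambda_0$, an error that the zero hypothesis already achieves by (5).

### 3.3 Adapting to the spectrum

To benefit from eigenvalue decay, we first run $n$ steps of randomly pivoted Cholesky (Chen *et al.*, 2025). Starting from $\mathbf A=\mathbf K$, each step draws $i$ with probability $A_{ii}/\operatorname{tr}\mathbf A$ and replaces $\mathbf A$ by $\mathbf A-\mathbf A\mathbf e_i\mathbf e_i^\top\mathbf A/A_{ii}$. If $\mathbf A$ becomes zero, we have factored $\mathbf K$ and can return $h$ itself.

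Otherwise, we form the untruncated Nyström approximation $\widetilde{\mathbf A}$ from $n$ columns drawn with $p_i=A_{ii}/\operatorname{tr}\mathbf A$. We set $\mathbf K'=\mathbf K-\mathbf A+\widetilde{\mathbf A}$ and return the median of $O(\Lambda)$ runs of (9) with $b=n/\Lambda$.

**Theorem 3.** *Consider KRR. Let $k\ge1$ and $0<\tau\le\kappa$ satisfy $\operatorname{tr}(\mathbf K-\mathbf K_k)\le\tau m$, and define $d$ as in (3). Suppose that $C\Lambda(k+\tau/\lambda_0)\log m\le n\le m$. With probability at least $1-\delta$, the algorithm above uses $O(mn)$ kernel evaluations and $O(mn^2)$ operations, and*

$$\|\hat h-h\|_\infty\le C\,\frac{M\sqrt{\kappa d}\;\tau\log(2/\delta)}{\lambda_0^{3/2}\,n\sqrt m}.$$

*Proof.* By Lemma 2 in the appendix, $\rho=\operatorname{tr}\mathbf A\le3\tau m$ except with probability $n^k3^{-(n-k)}\le\delta/4$. Condition on such an $\mathbf A$. Since $\mathbf R=\mathbf A-\widetilde{\mathbf A}$, Theorem 1 with $\mu=\lambda/4$ and (11) show that, except with probability $\delta/2$,

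$$\|\mathbf R\|_2\le\lambda/4,\qquad\|\mathbf R\|_F\le C\tau m\sqrt{\Lambda/n}.$$

As $\mathbf K'\preceq\mathbf K$, we have $\operatorname{tr}(\mathbf K'\mathbf B)\le\operatorname{tr}(\mathbf K(\mathbf K+\lambda\mathbf I)^{-1})\le k+\tau/\lambda_0$. Also $\operatorname{tr}\mathbf R/\lambda\le3\tau/\lambda_0$ and $d'\le\operatorname{tr}\mathbf K/\lambda\le\kappa/\lambda_0$. Hence $d'\le4d$. Proposition 2 and a median with failure probability $\delta/4$ give the error bound.

The runs use $O(\Lambda md\log m+mn)=O(mn)$ entries. The matrix $\mathbf K'$ is obtained in factored form, with rank at most $2n$, in $O(mn^2)$ operations. By the Woodbury identity, the weights $\omega_i$ then cost $O(mn^2)$ and each product with $\mathbf B$ costs $O(mn)$. Each entry of $\mathbf R$ costs $O(n)$. □

The algorithm needs neither $k$ nor $\tau$, and its budget can be enforced by stopping it. For example, suppose that the $j$th eigenvalue of $\mathbf K/m$ is $O(j^{-q})$ with $q>1$, and fix $\kappa$, $M$ and $\lambda_0$. The error is then $\tilde O(n^{-q}m^{-1/2})$, whereas (2) gives $\tilde O(n^{-q})$.

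## 4 Lower Bounds

Both constructions use the linear kernel on a Euclidean ball of radius $\sqrt\kappa$, the square loss, and a parameter $0<\tau\le\kappa$.

### 4.1 Uncorrected Nyström hypotheses

Neither a sharper analysis nor a better choice of columns can improve the rate in (2). The kernel matrix below is a standard hard case for Nyström approximation (Wang and Zhang, 2013).

**Proposition 3.** *Let $\tau/\lambda_0\le n\le m/2$. There is a sample with $\operatorname{tr}(\mathbf K-\mathbf K_1)\le\tau m$ such that, for any $n$ columns and any $0\preceq\mathbf K'\preceq\mathbf C\mathbf W^+\mathbf C^\top$, the hypothesis $h'$ with coefficients $(\mathbf K'+\lambda\mathbf I)^{-1}\mathbf y$ satisfies*

$$\|h'-h\|_\infty\ge\frac{M\sqrt\kappa\,\tau}{46\,\lambda_0^{3/2}n}.$$

*Proof.* Let $s=\lambda_0/2$, $t=\tau/2$, $x_i=\sqrt s\,\mathbf e_0+\sqrt t\,\mathbf e_i$ and $y_i=M$. Then $\mathbf K=s\mathbf 1\mathbf 1^\top+t\mathbf I$. At $x=\sqrt\kappa\,\mathbf e_0$, the Cauchy–Schwarz inequality gives

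$$h'(x)=M\sqrt{\kappa s}\,\mathbf 1^\top(\mathbf K'+\lambda\mathbf I)^{-1}\mathbf 1\ge\frac{M\sqrt{\kappa s}}{\lambda_0+\mathbf 1^\top\mathbf K'\mathbf 1/m^2}.$$

On the other hand, $h(x)=M\sqrt{\kappa s}/(\lambda_0+\sigma)$ with $\sigma=s+t/m\le\lambda_0$. Adding columns only increases $\mathbf C\mathbf W^+\mathbf C^\top$, so we may assume that the $n$ columns are distinct. Using $t/n\le s$ and $m\ge2n$,

$$\frac{\mathbf 1^\top\mathbf K'\mathbf 1}{m^2}\le\frac{\sigma^2}{s+t/n}\le\sigma-\frac t{4n}.$$

Thus $h'(x)-h(x)\ge M\sqrt{\kappa s}\,t/(16n\lambda_0^2)$, which gives the claim. □

### 4.2 Arbitrary algorithms

Consider a randomized algorithm that knows the labels, all parameters and the diagonal of $\mathbf K$. Its only other access to the sample during training is to read at most $mn$ adaptively chosen entries of $\mathbf K$. At a test point $x$ it receives $K(x,x)$ and all $K(x,x_i)$. Its prediction $\hat h(x)$ may be any function of this information.

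**Theorem 4.** *Let $k\ge1$, define $d$ as in (3), and suppose that $d\log m\le n\le cm$. For every such algorithm there is a sample with $\operatorname{tr}(\mathbf K-\mathbf K_k)\le\tau m$ and labels in $\{0,M\}$ on which, with probability at least $1/16$,*

$$\|\hat h-h\|_\infty\ge c\,\frac{M\sqrt{\kappa d}\;\tau}{\lambda_0^{3/2}\,n\sqrt m}.$$

As in Fernández *et al.* (2019), we hide points in random clusters. We add random signs and common directions, so that the hidden information affects predictions at test points whose kernel values reveal nothing about it.

*Proof.* It suffices to prove the bound for a random sample and a deterministic algorithm, and then to average.

*The sample.* Let $r=\lfloor d\rfloor$ and $\Gamma=2048$, and take $c\le1/(4\Gamma)$. Choose a multiple $N$ of $16r$ in $[\Gamma n,2\Gamma n]$. Put

$$a=\lfloor m/(2N)\rfloor,\qquad P=aN\in[m/4,m/2],\qquad s=r\lambda_0/2,\qquad t=\tau/2.$$

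Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_r,\mathbf f_1,\dots,\mathbf f_N$. The sample has three kinds of points, at known indices.

- For each cluster $j\le N$ there are $a$ *anchors* $\sqrt t\,\mathbf f_j$, with label $M$.
- There are $P$ *probes* $x_i=\sqrt s\,\mathbf e_{b(i)}+\varepsilon_i\sqrt t\,\mathbf f_{j(i)}$, with label $0$. The fixed map $b$ takes each value $P/r$ times. The clusters $j(i)$ and signs $\varepsilon_i$ are independent and uniform.
- All remaining points are $0$, with label $0$.

Squared norms are at most $s+t\le\kappa$, and $sP/r\le\lambda/4$. Summing squared distances to the span of $\mathbf e_1,\dots,\mathbf e_{\min(k,r)}$ gives

$$\operatorname{tr}(\mathbf K-\mathbf K_k)\le(r-k)_+\lambda/4+tm\le\tau m.$$

*The exact solution.* Let $N_j$ be the number of probes in cluster $j$. Let $\mathbf D$ be diagonal with entries $D_j=\lambda+t(a+N_j)$. Let $\mathbf E$ be the $r\times N$ matrix whose entry $E_{bj}$ is the sum of the $\varepsilon_i$ with $b(i)=b$ and $j(i)=j$. Put $\beta=\lambda+sP/r\in[\lambda,5\lambda/4]$.

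Write the KRR weight vector as $(\mathbf u,\mathbf v)\in\mathbb R^r\times\mathbb R^N$. The normal equations are

$$\beta\mathbf u+\sqrt{st}\,\mathbf E\mathbf v=0,\qquad\mathbf D\mathbf v+\sqrt{st}\,\mathbf E^\top\mathbf u=aM\sqrt t\,\mathbf 1.$$

Eliminating $\mathbf v$ gives $(\beta\mathbf I-\mathbf H)\mathbf u=-\gamma\mathbf z$, where

$$\mathbf H=st\,\mathbf E\mathbf D^{-1}\mathbf E^\top,\qquad\gamma=aMt\sqrt s,\qquad\mathbf z=\sum_{\text{probes }i}\frac{\varepsilon_i\,\mathbf e_{b(i)}}{D_{j(i)}}.$$

Let $G$ be the event that every $N_j\le\xi:=\lambda/(72t)$. Since $n\ge d\log m\ge(\tau/\lambda_0)\log m$,

$$\xi\ge\frac{m\log m}{36n}\ge\max\{6a,\,4\log m\}.$$

Each $N_j$ is binomial with mean $a$, so Chernoff's bound gives $\Pr[N_j\ge\xi]\le2^{-\xi}$. By a union bound, $\Pr[G]\ge3/4$.

On $G$ we have $\lambda\le D_j\le2\lambda$. Cauchy–Schwarz within each cluster gives, for any $\boldsymbol\omega\in\mathbb R^r$,

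$$\boldsymbol\omega^\top\mathbf H\boldsymbol\omega\le\frac s{72}\sum_i\omega_{b(i)}^2\le\frac\lambda{288}\|\boldsymbol\omega\|^2.$$

Hence, on $G$, we have $\|\mathbf u\|\le2\gamma\|\mathbf z\|/\lambda$ and

$$\|\mathbf z+\beta\mathbf u/\gamma\|=\|\mathbf H\mathbf u\|/\gamma\le\|\mathbf z\|/72.\tag{14}$$

*Most signs stay hidden.* Call a probe *exposed* if the algorithm reads an entry pairing it with another point of its cluster. Only such entries depend on its sign.

Fix a probe $i$ and let $q=N/16$. Consider a modified run in which off-diagonal entries involving $i$ are answered with the $\mathbf f$-component of $x_i$ deleted. This run does not depend on $j(i)$, and it agrees with the true run until the query that exposes $i$. Its first $q$ queries involving $i$ meet at most $q$ clusters. So the probability that $i$ is exposed within its first $q$ queries is at most $q/N=1/16$.

At most $2mn/q\le P/16$ probes take part in more than $q$ queries. The expected number of exposed probes is therefore at most $P/8$. By Markov's inequality, with probability at least $1/2$, the event $G$ holds and at least $P/2$ probes are unexposed.

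*From predictions to an estimate of $\mathbf z$.* For unit vectors $\boldsymbol\omega$ in the span of the $\mathbf e_b$, consider the test points $\sqrt\kappa\,\boldsymbol\omega$. Their kernel values do not depend on the clusters or signs, and $h(\sqrt\kappa\,\boldsymbol\omega)=\sqrt\kappa\,\mathbf u^\top\boldsymbol\omega$. Among the finitely many possible values of $\mathbf u$, let $\hat{\mathbf u}$ minimize

$$\sup_{\boldsymbol\omega}\big|\hat h(\sqrt\kappa\,\boldsymbol\omega)-\sqrt\kappa\,\hat{\mathbf u}^\top\boldsymbol\omega\big|.$$

Then $\hat{\mathbf u}$ and $\hat{\mathbf z}=-\beta\hat{\mathbf u}/\gamma$ depend only on the answers received in training. By the triangle inequality,

$$\sqrt\kappa\,\|\hat{\mathbf u}-\mathbf u\|\le2\|\hat h-h\|_\infty.\tag{15}$$

*Anticoncentration.* Condition on all clusters, all answers and the exposed signs. Flipping an unexposed sign changes no answer, so those signs remain independent and uniform. Thus

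$$\mathbf z-\hat{\mathbf z}=\mathbf w_0+\sum_{i\text{ unexposed}}\varepsilon_i\mathbf w_i$$

for fixed vectors with $\|\mathbf w_i\|=1/D_{j(i)}$ when $i\ne0$. For $W=\|\mathbf z-\hat{\mathbf z}\|^2$, with sums including the index $0$,

$$\mathbb EW=\sum_i\|\mathbf w_i\|^2,\qquad\mathbb EW^2=(\mathbb EW)^2+4\sum_{i<i'}(\mathbf w_i^\top\mathbf w_{i'})^2\le3(\mathbb EW)^2.$$

By the Paley–Zygmund inequality, $W\ge\mathbb EW/4$ with conditional probability at least $3/16$.

Put $\sigma=\sqrt P/\lambda$. If $G$ holds and at least $P/2$ probes are unexposed, then $\mathbb EW\ge\sigma^2/8$. Unconditionally, $\mathbb E\|\mathbf z\|^2\le\sigma^2$. So with probability at least $3/32-1/36>1/16$, the event $G$ holds, $\|\mathbf z-\hat{\mathbf z}\|\ge\sigma/6$, and $\|\mathbf z\|\le6\sigma$.

In that case (14) gives $\beta\|\hat{\mathbf u}-\mathbf u\|/\gamma\ge\sigma/12$, and (15) gives

$$\|\hat h-h\|_\infty\ge\frac{\sqrt\kappa\,\gamma\sigma}{24\beta}\ge\frac{aMt\sqrt{\kappa sP}}{30\lambda^2}.$$

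Substituting $a\ge m/(8\Gamma n)$, $t=\tau/2$, $s\ge d\lambda_0/4$ and $P\ge m/4$ completes the proof. □

For any fixed $\delta<1/16$, Theorems 3 and 4 together establish (3). The choice $\tau=\kappa$ imposes no condition on the spectrum and gives $d=\kappa/\lambda_0$. Hence (13) is optimal for KRR, and optimal up to the factor $L$ over the whole class of losses.

## 5 Conclusion

We determined, up to an absolute constant, how accurately the KRR hypothesis can be recovered from $mn$ entries of the kernel matrix in the range $(k+\tau/\lambda_0)\log m\lesssim n\lesssim m$. The optimal error is smaller than the best Nyström guarantee by the factor $\sqrt{m/d}$, and it is attained at the same order of cost. The bound without spectral assumptions extends to smooth convex losses, up to logarithms.

We do not know whether these extra logarithms are necessary, or whether the factor $\log m$ in the threshold on $n$ can be removed. Our analysis relies on smoothness and does not cover the hinge loss.

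## A Lemma 2

Trace bounds of this kind were obtained by Epperly (2026), and the determinant argument appears in Divan and Gilles (2026). We include a proof of the form we need.

**Lemma 2.** *Let $\mathbf A$ be the residual after $n>k$ steps of randomly pivoted Cholesky on $\mathbf K$. Then*

$$\Pr\big[\operatorname{tr}\mathbf A>3\operatorname{tr}(\mathbf K-\mathbf K_k)\big]\le n^k3^{-(n-k)}.$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbf K$ and let $r_j=\sum_{i>j}\sigma_i$. Let $t_j$ be the residual trace after $j$ steps, taken to be zero once the residual vanishes. If $r_k=0$, then $\mathbf A=0$, since each step lowers the rank by one. So assume $r_k>0$.

The $t_j$ are nonincreasing, and $t_j\ge r_j$ by Weyl's inequality. A feasible sequence of $n$ pivots with index set $I$ has probability $\det\mathbf K_{I,I}/\prod_{j<n}t_j$. Summing over sequences gives

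$$\Big(\prod_{j<k}r_j\Big)\,\mathbb E\,t_n^{\,n-k}\le\mathbb E\prod_{j<n}t_j=n!\sum_{i_1<\dots<i_n}\sigma_{i_1}\cdots\sigma_{i_n}\le n!\,\Big(\prod_{j<k}r_j\Big)\frac{r_k^{\,n-k}}{(n-k)!}.$$

The last step uses $i_j\ge j$ for the first $k$ indices, and the fact that the others are increasing and exceed $k$. Thus $\mathbb E\,t_n^{\,n-k}\le n^kr_k^{\,n-k}$, and Markov's inequality gives the claim. □
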